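# On the Price of Unknown Gaps in Best-Arm Identification with Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best-arm identification with Gaussian rewards, where pulling an arm reveals the rewards of its neighbors in a graph. We ask how much more budget is needed when the gaps between the arms are unknown than when they are known. On every graph the answer is a factor $(1+o(1))\log\gamma$, where $\gamma$ is the fractional domination number. A sequential elimination algorithm attains this factor on every instance, against all adaptive strategies tuned to the gaps of that instance, and at every error level below an inverse polylogarithm of the number of arms. On no graph can any algorithm attain a factor below $\log\gamma-O(1)$. We then characterize the attainable error exponents under general noisy side observations. As a consequence, matching the best exponent of nonlinear sequential elimination without knowing the right nonlinearity costs a factor $(2/e+o(1))\log\log\gamma$. We also show that graded noise can remove the logarithmic price altogether.

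## I. Introduction

In fixed-budget best-arm identification, a player samples $K$ unknown distributions a total of $T$ times and then names the one with the largest mean. Successive Rejects [1] and Sequential Halving [2] solve this problem by discarding arms in rounds. They do not need to know the gaps between the means, and they pay a factor of order $\log K$ in budget for it. Carpentier and Locatelli [4] proved that such a factor is unavoidable.

Shahrampour, Noshad, and Tarokh [3] placed these algorithms in a common framework and took it in two directions. First, they divided the budget according to the $p$-th power of the number of remaining arms. A well-chosen $p$ removes the logarithm in several regimes, and they asked for a method that tunes $p$ by itself. Second, they brought the side observations of [5] to pure exploration, with an algorithm for graphs that are partitioned into stars.

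Their paper gives no lower bound in either direction. It therefore leaves open what a given graph is worth to a player who does not know the gaps, and whether elimination is the right way to use it.

### A. Our Contribution

Our main result (Theorem 2) answers both questions for each individual graph, including the leading constant. The benchmark is the best adaptive strategy that is told the gaps. One elimination algorithm matches its error with $(1+o(1))\log\gamma$ times its budget, and this factor is necessary on every graph. To first order, then, the price depends on the graph only through $\gamma$.

The comparison holds at finite budgets. This matters because $K$ can be exponentially larger than $\gamma$, in which case a union bound over the arms can cost far more than $\log\gamma$. We introduce a linear program that counts the arms still competitive after $n$ samples. It controls the error of elimination (Theorem 3), and it also bounds the budget of every adaptive strategy from below (Theorem 4).

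We next allow side observations of arbitrary precision and characterize the attainable error exponents (Theorem 5). This answers the tuning question of [3]: matching all values of $p$ at once costs $(2/e+o(1))\log\log\gamma$, where $\gamma=K$ in the ordinary bandit. It also shows that the logarithmic price is a feature of all-or-nothing observations. If precision decays slowly along a ranked list, the price is bounded for any number of arms.

### B. Related Work

Without side observations, Qin [7] asked whether one algorithm can match the static oracle of [6] on all instances. Negative answers are given in [8], [9], and sharper bounds are discussed in [10]. Komiyama et al. bound the minimax exponent by a one-shot game [11] and attain half of its value [12]. Elimination schedules are revisited in [13]. Our hard instances for unknown gaps raise one arm of a graded instance, as in [4], [8]. We claim no priority for the static-oracle price in the ordinary bandit.

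With side observations, the only fixed-budget, gap-dependent guarantee we know is that of [3]. Chen, He, and Zhang [14] find the PAC complexity of disjoint cliques up to constants. Russo, Song, and Pacchiano [15] treat general graphs at fixed confidence as the error tends to zero. Fractional covers and packings are used for regret minimization in [16], [17], and Gaussian side observations of varying precision come from [18].

Our proofs borrow several classical ideas: greedy covering [19], [20], the auxiliary distribution of the sphere-packing bound [21], the energy inequality of the LMS filter [22], screening followed by a runoff [23], and the normalized envelope of a family of distributions [24].

### C. Organization

Section II states the problem and the main result. Sections III and IV present the algorithm and the lower bound for informed players. Section V treats noisy observations and tuning, and Section VI concludes. All proofs are in the Appendix (Section VII).

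## II. Preliminaries

**Notation:** We write $[K]=\{1,\ldots,K\}$, $x_+=\max\{x,0\}$, and $y(S)=\sum_{i\in S}y_i$. Logarithms are natural. The symbol $c_\theta$ denotes a sufficiently large constant that depends only on $\theta$. In statements about prices, $o(1)$ tends to zero as $\gamma\to\infty$, uniformly over graphs.

### A. Problem Statement

There are $K\ge2$ arms. Pulling arm $a$ reveals a fresh sample from every arm in a known set $V_a$, and these sets cover $[K]$. The graph may be directed. Samples of arm $i$ are $\mathcal N(\mu_i,1)$, and all samples are independent. After at most $T$ pulls, the player outputs an arm $J$.

For the analysis we label the arms so that $\mu_1>\mu_2\ge\cdots\ge\mu_K$. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\geq 2$, with the usual convention $\Delta_1=\Delta_2$. We imagine the samples of each arm drawn in advance, and let $\bar x_{i,n}$ be the average of the first $n$. The *exponent* of an algorithm on an instance is $\liminf_{T}-T^{-1}\log\mathbb P(J\ne1)$.

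A *packing* is a vector $y\ge0$ with $y(V_a)\le1$ for all $a$. For $\pi\in[0,1]^K$, define
$$
\gamma(\pi)=\max\{y([K]):\ y\text{ is a packing},\ y\le\pi\}.\tag{1}
$$
For a set $S$, let $\gamma(S)=\gamma(\mathbf 1_S)$. By duality, this is the smallest fractional number of pulls that observes each arm of $S$ once. It is monotone and subadditive, and it equals one on singletons. We put $\gamma=\gamma([K])$ and $m=\lceil\gamma\rceil$.

An *informed player* is given a vector $\Delta$ and the promise that every suboptimal arm $j$ lies at least $\Delta_j$ below the best arm. Let $T^*(\Delta,\delta)$ be the smallest budget with which some adaptive, randomized strategy errs with probability at most $\delta$ on all instances that keep this promise. Any arm may be the best one under the promise, so the answer cannot be read from $\Delta$.

**Problem 1.** Find the smallest $R$ such that one algorithm, given only the graph and $T$, errs with probability at most $\delta$ on every instance whose gaps satisfy $T\ge R\,T^*(\Delta,\delta)$. An additive term independent of $\Delta$ and $\delta$ is allowed.

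### B. Previous Performance Guarantees and Our Result

**Theorem 2.** *The following hold on every graph.*

*(i) Let $0<\theta\le1/10$. The algorithm of Section III, run with schedule (3), errs with probability at most $\delta$ on every instance and for every $\delta\le(\log3K)^{-c_\theta}$, as soon as*
$$
T\ \ge\ \big((1+12\theta)\log\gamma+c_\theta\big)\,T^*(\Delta,\delta)+c_\theta\,\gamma\log K .
$$

*(ii) Suppose that, on every instance and for all sufficiently small $\delta$, an algorithm errs with probability at most $\delta$ whenever $T\ge R\,T^*(\Delta,\delta)+b$, where $b$ does not depend on $\delta$. Then $R\ge\log\gamma-48$.*

The algorithm in (i) receives neither $\Delta$ nor $\delta$. Table I compares error exponents, with the last row following from Section V. If the graph is partitioned into $M$ stars, then $\gamma([i])\le\min\{i,M\}$. The gain over [3] reaches a factor of order $M$ when $M$ competitive arms share one neighborhood and the others are far behind.

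**Table I.** Guaranteed error exponents.

| Algorithm | Feedback | Inverse exponent | Matching converse |
|---|---|---|---|
| Successive Rejects [1], Sequential Halving [2] | bandit | $O(\log K)\max_i i/\Delta_i^2$ | up to a constant [4] |
| Block Elimination [3], $p=1$ | $M$ stars | $O(\log M)\max_{i\le M}i/\Delta_i^2$ | none |
| This paper | any graph | $(2+o(1))\log\gamma\,\max_i\gamma([i])/\Delta_i^2$ | to first order, on every graph |

## III. Graph Sequential Elimination

The algorithm measures the active set by $\gamma(\cdot)$ instead of by cardinality. It needs no partition of the graph, and it runs in time polynomial in $K$ and $T$.

> **Graph Sequential Elimination Algorithm**
>
> **Input:** parameter $\theta$, sequence $0<z_1\le\cdots\le z_m$, budget $T>T_0:=m(2+\theta^{-1}\log K)$.
>
> **Initialize:** $G=[K]$. Let $N_i$ count the samples of arm $i$ seen so far, and let
> $$C=\sum_{g=1}^m\frac1{z_g},\qquad n_g=\left\lceil\frac{(1-\theta)(T-T_0)}{Cz_g}\right\rceil .$$
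>
> At round $g=m,m-1,\ldots,1$:
> 1. While some $i\in G$ has $N_i<n_g$, pull an arm $a\in[K]$ that maximizes $\sum_{i\in V_a\cap G}(1-\theta)^{N_i}$.
> 2. Rank the arms of $G$ by $\bar x_{i,n_g}$.
> 3. If $g>1$, discard arms from the bottom until $\gamma(G)\le g-1$.
>
> **Output:** the top arm of round $1$.

To describe its performance at error level $\delta$, put $\ell=\log(1/\delta)$ and
$$
\pi_i(n)=\exp\Big(-\big(\Delta_i\sqrt{n/2}-\sqrt\ell\,\big)_+^2\Big),\qquad n>0.\tag{2}
$$
After $n$ samples, the best arm may be underestimated by about $\sqrt{2\ell/n}$. The number $\pi_i(n)$ bounds the probability that arm $i$ then looks at least as good. Thus $\gamma(\pi(n))$ is an effective number of competitors.

**Theorem 3.** *Let $0<\theta\le1/10$ and $g_0=\lceil16/\theta^3\rceil$, and suppose $z_m\le K^2z_g$ for $g>g_0$. The algorithm makes at most $T$ pulls. It errs with probability at most $\delta$ if $\delta\le(\log3K)^{-c_\theta}$ and*

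*(a) $\gamma\big(\pi(n_g/(1+\theta)^2)\big)\le(1-2\theta)g$ in every round $g>g_0$;*

*(b) $\sum_i\pi_i(n_g/4)\le1/2$ in every round $g\le g_0$.*

The proof uses only independence and sub-Gaussian tails, so the theorem also covers bounded rewards. For Theorem 2 we take
$$
z_g=1/64\ \text{ for }g\le g_0,\qquad z_g=g\ \text{ for }g>g_0.\tag{3}
$$

As an example, take disjoint cliques and a common gap $D$. A clique of size $s$ contributes $\min\{1,s\pi_1(n)\}$ to $\gamma(\pi(n))$. It counts as one competitor until $n=2(\sqrt\ell+\sqrt{\log s})^2/D^2$, and then it fades. Each clique is charged for its own size rather than for $K$.

## IV. A Lower Bound for Informed Players

The same quantity limits every strategy, including one that knows the gaps and the best mean.

**Theorem 4.** *Let $0<\theta\le1/10$ and $\delta\le(\log3K)^{-c_\theta}$. Let $\Delta$ be a positive vector whose smallest entry occurs at least twice. Let $P_i$ be the instance with $\mu_i=0$ and $\mu_j=-\Delta_j$ for $j\ne i$. If a strategy with budget $T$ errs with probability at most $\delta$ on each of $P_1,\ldots,P_K$, then*
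$$
\gamma(\pi(n))\le(1+\theta)\frac Tn+2\quad\text{for all }n>0,\qquad\text{and}\qquad\sum_i\pi_i(16T)\le\frac12 .
$$

A change of measure shows that arm $i$ must be observed about $n$ times when it looks promising. The difficulty is that each arm has its own measure, while the budget is shared. An adaptive player might hope to find many promising arms in one neighborhood. We show that a packing below $\pi(n)$ remains almost a packing when it is reweighted by truncated likelihood ratios, whatever the player does.

## V. Noisy Side Observations and the Choice of Nonlinearity

We now allow any finite set of actions. Action $a$ reveals an independent $\mathcal N(\mu_i,1/A_{ai})$ sample of each arm with $A_{ai}>0$. We normalize the precisions so that $\max_aA_{ai}=1$ for every $i$. Graphs correspond to $0/1$ matrices. The cost of a precision vector $f\ge0$ is
$$
\|f\|=\min\Big\{\sum_aw_a:\ w\ge0,\ \sum_aw_aA_{ai}\ge f_i\ \text{ for all }i\Big\},
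$$
and $\gamma(S)=\|\mathbf 1_S\|$ extends the earlier definition.

Let $\phi:[1,\infty)\to(0,\infty)$ be nonincreasing. We call it *regular* if $g^2\phi(g)$ is nondecreasing. It defines the target exponent
$$
E_\phi(\mu)=\tfrac12\min_{i\ge2}\phi(\gamma([i]))\,\Delta_i^2 .
$$
Given an ordering of the arms, let $S_k$ consist of its first $k$ arms, and assign precision $\phi(\gamma(S_k))$ to the $k$-th arm. Let $\rho(\phi)$ be the largest cost of this vector over all orderings. We write $\rho$ for the case $\phi(g)=1/g$.

**Theorem 5.** *Let $\phi$ be regular, and let $R(\phi)$ be the infimum of all $R$ for which one algorithm has exponent at least $E_\phi(\mu)/R$ on every instance. For every precision matrix and every integer $r\ge2$,*
$$
\rho(\phi)-\phi(1)\ \le\ R(\phi)\ \le\ (1-1/r)^{-4}\big(\rho(\phi)+3r^2\phi(1)\big).
$$

The two bounds agree to first order when $\rho(\phi)/\phi(1)$ is large. The algorithm behind the upper bound ranks the arms by a moving average and samples according to rank. On graphs, $\rho(\phi)$ depends on little besides $\gamma$.

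**Proposition 6.** *For every precision matrix and nonincreasing $\phi$, we have $\rho(\phi)\le\phi(1)+\int_1^\gamma\phi(g)\,dg$. For a $0/1$ matrix, we also have*
$$
\rho(\phi)\ge\sum_{g=1}^m\phi(g)(1-1/\gamma)^{g-1}.
$$
*In that case $|\rho(\phi)-\sum_{g=1}^m\phi(g)|\le2$ whenever $g\phi(g)\le1$ for all $g\in[m]$.*

We can now return to the tuning question. Put
$$
H(p)=\max_{i\ge2}\frac{\gamma([i])^p}{\Delta_i^2},\qquad C_p=\sum_{g=1}^mg^{-p}.
$$
Without side observations, $1/(2C_pH(p))$ is the exponent stated in [3], rescaled to unit variance and with a different first term in $C_p$.

**Corollary 7.** *On every graph, the infimum of all $R$ for which one algorithm has exponent at least $1/(2RC_pH(p))$, for all instances and all $p\in(0,2]$, is $(2/e+o(1))\log\log\gamma$.*

Self-tuning therefore cannot be free, but its cost is exponentially smaller than the logarithm that it can save.

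Finally, consider the static oracle [6], which knows the means, chooses the best fixed allocation, and outputs the empirical best arm. Its exponent is
$$
E^{\rm st}(\mu)=\max_{\|x\|\le1}\ \min_{i\ge2}\ \frac{\Delta_i^2}{2(1/x_1+1/x_i)} .
$$

**Corollary 8.** *Let $R^{\rm st}$ be the infimum of all $R$ for which one algorithm has exponent at least $E^{\rm st}(\mu)/R$ on every instance. For every precision matrix and $\theta>0$,*
$$
\rho-46\le R^{\rm st}\le(1+\theta)\rho+c_\theta .
$$
*On graphs, $R^{\rm st}=(1+o(1))\log\gamma$. Suppose instead that the actions are ranked lists of the arms, and that position $k$ has precision $k^{-s}$ with $0<s<1$. Then $\gamma\ge(1-s)K^s$, but $R^{\rm st}=O(1/(1-s))$ for all $K$.*

## VI. Conclusion

We determined, to first order and for every graph, the price of not knowing the gaps in fixed-budget best-arm identification, and we showed that sequential elimination attains it. We also found the cost of tuning the nonlinear schedules of [3] and characterized the price under noisy side observations.

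Our results have three limitations. The sharp constants are proved for Gaussian rewards. Section V concerns only exponents. Finally, Theorem 2(i) requires an error level below an inverse polylogarithm of $K$. For larger $\delta\le1/3$, repeating the informed strategy and taking a majority gives the comparison with an extra factor $O(\log\log 3K)$. We do not know whether this factor can be removed.

## VII. Appendix

We use the following standard inequalities.

**Fact 1.** If $W_k$ are the partial sums of independent, centered, $1$-sub-Gaussian variables, then $\mathbb P(\max_{k\le n}W_k\ge x)\le e^{-x^2/(2n)}$ for $x\geq 0$.

**Fact 2 (Chernoff).** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(Z\ge x)\le(e\,\mathbb EZ/x)^x$ for $x>0$.

**Fact 3 (Ville).** A nonnegative martingale that starts at one ever reaches $x$ with probability at most $1/x$.

**Fact 4.** For probability measures $P,Q$ and any event $F$,
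$$
\mathrm{KL}(P\|Q)\ge P(F)\log\frac1{Q(F)}-\log2,\qquad P(F^c)+Q(F)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.
$$
For the laws of the history under means $\mu$ and $\mu'$, the divergence is $\frac12\sum_i x_i(\mu_i-\mu_i')^2$, where $x_i$ is the expected total precision of arm $i$ under $\mu$.

We also use an averaging property of graphs. For nonnegative weights $\xi$ on a nonempty set $S$,
$$
\max_a\xi(V_a\cap S)\ge\xi(S)/\gamma(S).\tag{4}
$$
Indeed, dividing $\xi$ by the left-hand side gives a packing.

### Proof of Theorem 3

**Budget.** Let $\Xi=\sum_{i\in G}(1-\theta)^{N_i}$. It starts at $K$, and eliminations only decrease it. In round $g$ we have $\gamma(G)\le g$, so by (4) each pull multiplies $\Xi$ by at most $e^{-\theta/g}$.

Let $t_g$ be the number of pulls in round $g$, and put $\tau_g=\sum_{h\ge g}t_h/h$. Just before the last pull made in rounds $m,\ldots,g$, we have $\Xi\ge(1-\theta)^{n_g-1}$. Hence
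$$
\theta(\tau_g-1)\le\log K+(n_g-1)\frac\theta{1-\theta}.
$$
It follows that
$$
\sum_gt_g=\sum_g\tau_g\le\frac{m\log K}\theta+\frac{\sum_gn_g}{1-\theta}\le T .
$$

**Rounds $g\le g_0$.** Arm 1 can be lost in round $g$ only if $\bar x_{i,n_g}\ge\bar x_{1,n_g}$ for some $i\ne1$. Put $s_i=\Delta_i\sqrt{n_g/8}$. Condition (b) forces $s_i>\sqrt\ell$, so $s_i^2\ge\ell+(s_i-\sqrt\ell)^2$. The event for arm $i$ thus has probability at most
$$
e^{-n_g\Delta_i^2/4}=e^{-2s_i^2}\le\delta^2\pi_i(n_g/4).
$$
These rounds contribute at most $g_0\delta^2$ to the error.

**The best arm in rounds $g>g_0$.** Define
$$
v_g=\mu_1-(1+\theta/2)\sqrt{2\ell/n_g}.
$$
The counts $n_g$ of these rounds lie in $[n_m,K^3n_m]$. Cover this range by at most $1+9\theta^{-1}\log K$ intervals of the form $[x,(1+\theta/2)x]$, and apply Fact 1 on each. We get $\bar x_{1,n_g}\ge v_g$ for all $g>g_0$, except with probability at most $(1+9\theta^{-1}\log K)\delta^{1+\theta/2}$.

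**The other arms in rounds $g>g_0$.** Let $U_g=\{i\ne1:\bar x_{i,n_g}\ge v_g\}$. This set is defined through the samples drawn in advance, so arms belong to it independently.

Suppose $\bar x_{1,n_g}\ge v_g$ and arm 1 is discarded in round $g$. At that moment $G\subseteq U_g\cup\{1\}$ and $\gamma(G)>g-1$. Therefore $\gamma(U_g)>g-2$.

Put $n=n_g/(1+\theta)^2$, $\pi=\pi(n)$, and now $s_i=\Delta_i\sqrt{n/2}$. If $\pi_i<1$, then $s_i>\sqrt\ell$ and
$$
\mathbb P(i\in U_g)\le\exp\Big(-\big((1+\theta)s_i-(1+\theta/2)\sqrt\ell\big)^2\Big)\le\pi_i\,e^{-\theta^2\ell/4}.\tag{5}
$$
Duality in (1) gives $w\ge0$ and $u\in[0,1]^K$ such that
$$
u_i+\sum_{a:\,i\in V_a}w_a\ge1\ \text{ for all }i,\qquad \sum_aw_a+\sum_i\pi_iu_i=\gamma(\pi).
$$
Every packing has $y_i\le1$, and hence $y(U_g)\le\sum_aw_a+u(U_g)$. Consequently,
$$
\gamma(U_g)\le\gamma(\pi)+Z,\qquad Z=\sum_{i\in U_g:\ \pi_i<1}u_i .
$$
By (a), the event $\gamma(U_g)>g-2$ requires $Z>2\theta g-2\ge\theta g$. By (a) and (5), $\mathbb EZ\le ge^{-\theta^2\ell/4}$. For $c_\theta$ large, Fact 2 gives
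$$
\mathbb P(Z\ge\theta g)\le\big(e^{1-\theta^2\ell/4}/\theta\big)^{\theta g}\le e^{-\theta^3\ell g/8}\le\delta^{2g/g_0}.
$$
The sum over $g>g_0$ is at most $2g_0\delta^2$.

The total error is at most $3g_0\delta^2+(1+9\theta^{-1}\log K)\delta^{1+\theta/2}$. This is at most $\delta$ when $\delta\le(\log3K)^{-c_\theta}$. ∎

### Proof of Theorem 4

Let $P_0$ be the instance with $\mu_j=-\Delta_j$ for all $j$, and put $q_i=P_0(J=i)$. We include the strategy's random seed in the initial history, so the pull $a_t$ is determined by the history at time $t-1$. Let $N_i$ be the final number of samples of arm $i$.

**Second claim.** Fact 4 applied to $P_i$ and $P_0$ gives $q_i\ge\frac14e^{-T\Delta_i^2}$. Hence $\sum_ie^{-T\Delta_i^2}\le4$.

Next apply the second inequality of Fact 4 to $P_j$ and $P_k$, where $j$ and $k$ are two arms with the smallest gap. This gives $e^{-T\Delta_i^2}\le4\delta$ for all $i$. Since $\delta$ is small, it also gives $\ell\le2T\Delta_i^2$. Therefore
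$$
\pi_i(16T)\le e^{-2T\Delta_i^2}\le4\delta\,e^{-T\Delta_i^2},
$$
and the sum over $i$ is at most $16\delta\le1/2$.

**First claim, Step 1: auxiliary instances.** Fix $n>0$ and a packing $y\le\pi(n)$. Put
$$
\eta=\theta/20,\quad b=\sqrt{\log(1/\eta)},\quad\kappa=\eta^{-2}\log(K/\eta),\quad n'=(1-\eta)^2n,
$$
$$
\beta=\sqrt\ell-b,\qquad\alpha_i=\big(\Delta_i\sqrt{n'/2}-\beta\big)_+,\qquad\Lambda_i=e^{\alpha_i^2+2b\alpha_i}.
$$
For $c_\theta$ large, we have $\eta\beta\ge2b+\sqrt{\log\kappa}$. If $\alpha_i>0$, then
$$
\Delta_i\sqrt{n/2}-\sqrt\ell\ \ge\ \alpha_i+(1+\eta)\beta-\sqrt\ell\ \ge\ \alpha_i+b+\sqrt{\log\kappa}.
$$
Since $y\le\pi(n)$, we obtain
$$
y_i\Lambda_i\le1/\kappa\ \text{ if }\alpha_i>0,\qquad y_i\Lambda_i\le1\ \text{ for all }i.\tag{6}
$$
Let $Q_i$ be obtained from $P_0$ by raising arm $i$ by $\alpha_i\sqrt{2/n'}$. The mean of arm $i$ under $Q_i$ is then within $\beta\sqrt{2/n'}$ of its mean under $P_i$. Let $L_i(t)$ be the likelihood ratio of $Q_i$ to $P_0$ at time $t$. If $\alpha_i=0$, then $L_i\equiv1$.

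**Step 2: arm $i$ is observed often under $Q_i$.** Suppose two instances $Q$ and $P$ differ only in the mean of arm $i$, and by at most $x\sqrt{2/n'}$. By Fact 1, with $Q$-probability at least $1-\eta$, the ratio $dQ/dP$ stays at most $e^{x^2+2bx}$ as long as at most $n'$ samples of that arm have been seen.

Applying this to $Q_i$ and $P_i$ gives
$$
Q_i(N_i\le n',\,J\ne i)\le\eta+\delta e^{\beta^2+2b\beta}=2\eta .
$$
Let $F_i$ be the event that $L_i(t)\le\Lambda_i$ as long as at most $n'$ samples of arm $i$ have been seen. Applying the same bound to $Q_i$ and $P_0$ gives $Q_i(F_i^c)\le\eta$. Moreover, $Q_i(F_i,\,N_i\le n',\,J=i)\le\Lambda_iq_i$. Thus
$$
Q_i(F_i,\ N_i>n')\ge1-3\eta-\Lambda_iq_i.\tag{7}
$$

**Step 3: no neighborhood becomes crowded.** Define
$$
\xi_j(t)=y_jL_j(t)\,\mathbf 1\{L_j(t)\le\Lambda_j\},\qquad Z_a(t)=\sum_{j\in V_a}\xi_j(t).
$$
Fix $i$ and $a$. Let $I=\{j\in V_a:j\ne i,\ \alpha_j>0\}$ and $\lambda=\eta\kappa$, and consider
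$$
\Pi_t=\prod_{j\in I}\frac{1+\lambda y_jL_j(t)}{1+\lambda y_j}.
$$
Under $Q_i$, the arms of $I$ have the same means as under $P_0$. Given the past, the one-step multipliers of their likelihood ratios are independent and have mean one. Hence $\Pi_t$ is a nonnegative $Q_i$-martingale that starts at one.

By (6), $\lambda\xi_j(t)\le\eta$ for $j\in I$. Using $x/(1+x)\le\log(1+x)\le x$, we get
$$
\log\Pi_t\ge\lambda\sum_{j\in I}\Big(\frac{\xi_j(t)}{1+\eta}-y_j\Big).
$$
By Fact 3, except with probability $e^{-\lambda\eta}=\eta/K$,
$$
\sum_{j\in I}\xi_j(t)\le(1+\eta)\big(y(I)+\eta\big)\quad\text{for all }t.
$$
Each arm $j\in V_a$ with $\alpha_j=0$ adds $y_j$ to $Z_a(t)$. If $\alpha_i>0$, arm $i$ adds at most $1/\kappa\le\eta^2$. As $y(V_a)\le1$, a union bound over $a$ yields
$$
Q_i\big(Z_a(t)\le1+3\eta\ \text{ for all }a,t\big)\ge1-\eta.\tag{8}
$$

**Step 4: adding up.** Let $W_i$ count the times $t\le T$ at which
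$$
i\in V_{a_t},\qquad L_i(t-1)\le\Lambda_i,\qquad Z_{a_t}(t-1)\le1+3\eta .
$$
These conditions are determined at time $t-1$. Changing measure to $P_0$ therefore gives
$$
\sum_iy_i\,\mathbb E_{Q_i}W_i=\mathbb E_{P_0}\sum_{t\le T}Z_{a_t}(t-1)\,\mathbf 1\{Z_{a_t}(t-1)\le1+3\eta\}\le(1+3\eta)T .
$$
On the events in (7) and (8), the first $\lfloor n'\rfloor+1$ observations of arm $i$ are all counted. Hence
$$
\mathbb E_{Q_i}W_i\ge n'(1-4\eta-\Lambda_iq_i).
$$
By (6), $\sum_iy_i\Lambda_iq_i\le1$. We conclude that
$$
y([K])\le\frac{1+3\eta}{(1-4\eta)(1-\eta)^2}\,\frac Tn+\frac1{1-4\eta}\le(1+\theta)\frac Tn+2 .
$$
Maximizing over $y$ completes the proof. ∎

### Proof of Theorem 5

**Lower bound.** Fix an ordering and, in this part of the proof, number the arms according to it. For $0<\varepsilon\le1/(2\gamma)$, let
$$
d_k=\varepsilon^{2(K+1-k)},\qquad D_k=d_k/\varepsilon .
$$
The instance $\nu$ has means $-d_1,\ldots,-d_K$. For $k\ge2$, the instance $\nu^k$ is obtained by raising the mean of arm $k$ to $D_k$. In $\nu^k$, the other arms of $S_k$ have gaps at least $D_k$, and the arms outside $S_k$ have gaps at least $D_k/\varepsilon$.

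*Claim.* Let $\phi$ be nonincreasing. Suppose that, for every ordering and every such $\varepsilon$, an algorithm has vanishing error on $\nu$ and exponent at least $\phi(\gamma(S_k))D_k^2/(2R)$ on each $\nu^k$. Then $R\ge\rho(\phi)-\phi(1)$.

To prove the claim, let $x_k$ be the expected total precision of arm $k$ under $\nu$, divided by $T$. Then $\|x\|\le1$. Fact 4 with $F=\{J=1\}$ gives
$$
\tfrac12Tx_k(1+\varepsilon)^2D_k^2\ \ge\ \mathbb P_\nu(J=1)\log\frac1{\mathbb P_{\nu^k}(J\ne k)}-\log2 .
$$
Any limit point of $x$ as $T\to\infty$ thus satisfies
$$
R(1+\varepsilon)^2x_k\ge\phi(\gamma(S_k))\quad\text{for }k\ge2.
$$
Adding the first coordinate $\phi(1)$ costs at most $\phi(1)$. Letting $\varepsilon\to0$ and maximizing over orderings proves the claim.

If $\phi$ is regular, then $\phi(\gamma)/\varepsilon^2\ge\phi(1)$, so
$$
E_\phi(\nu^k)\ge\phi(\gamma(S_k))D_k^2/2.\tag{9}
$$
The lower bound follows from the claim.

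**The algorithm.** Let $\psi(g)=2\phi(1)$ for $g\le r^2$ and $\psi(g)=\phi(g)$ otherwise. Then $\psi$ is nonincreasing and $\rho(\psi)\le\rho(\phi)+2r^2\phi(1)$.

For a large number $n$, put $B=\lceil n^{3/4}\rceil$ and $\lambda=n^{-1/2}$. Start with $\hat\mu=0$ and run $B$ batches as follows.

1. Order the arms by decreasing $\hat\mu$, and call the first one the leader.
2. Give the $k$-th arm precision at least $(n/B)\psi(\gamma(S_k))$ by rounding up an optimal allocation.
3. Let $x_i$ be the precision that arm $i$ received, and let $X_i\sim\mathcal N(\mu_i,1/x_i)$ be its precision-weighted batch average. Update
$$
\hat\mu_i\leftarrow\hat\mu_i+\lambda x_i(X_i-\hat\mu_i).
$$

Fewer than $r$ arms lead in more than $B/r$ batches. Sample each of them afresh with precision at least $2n\phi(1)$, and output the empirical best. If there is no such arm, output any arm. The number of pulls is at most
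$$
n\big(\rho(\phi)+3r^2\phi(1)\big)+o(n),\tag{10}
$$
and we choose $n$ as large as this bound allows within the budget $T$.

**A wrong leader requires a large estimation error.** Return to the labeling by true means. Write $E=E_\phi(\mu)$, and let $e_i=\hat\mu_i-\mu_i$ at the start of a batch. Suppose arm 1 is not the leader. Let $S$ be the prefix of the ranking that ends at arm 1, and put $g=\gamma(S)$. We claim that
$$
\tfrac12\psi(g)\sum_{i\in S}e_i^2\ge(1-1/r)^3E.\tag{11}
$$
If $j$ suboptimal arms of $S$ have gaps at least $D$, each of them satisfies $e_i-e_1\ge D$. Averaging and applying Cauchy–Schwarz gives
$$
\sum_{i\in S}e_i^2\ge \frac{j}{j+1}D^2 .
$$

If $g\le r^2$, take $j=1$ and $D=\Delta_2$. Then (11) follows from $\phi(1)\Delta_2^2\ge2E$.

If $g>r^2$, delete from $S$ its $r-1$ arms of largest index. Call the remaining set $U$, and let $i\ge2$ be its largest index. Since $U\subseteq[i]$, we have $\phi(\gamma(U))\Delta_i^2\ge2E$. Since $\gamma(U)\ge(1-1/r)g$, regularity gives $\phi(g)\Delta_i^2\ge2(1-1/r)^2E$. Taking $j=r$ and $D=\Delta_i$ proves (11).

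Every arm of $S$ receives precision at least $(n/B)\psi(g)$. Let $W$ be the sum of $\frac12\sum_ix_ie_i^2$ over all batches. If arm 1 misses the runoff, then (11) implies
$$
W\ge(1-1/r)^4nE.
$$

**Large estimation errors are unlikely.** For large $n$ we have $\lambda x_i\le1/2$. Given the past, the updated errors are independent, with $e_i'\sim\mathcal N((1-\lambda x_i)e_i,\lambda^2x_i)$. A Gaussian integral gives
$$
\mathbb E\Big[\exp\Big(\frac{e_i'^2}{2\lambda}+\frac{x_ie_i^2}2\Big)\,\Big|\,\text{past}\Big]=\frac{\exp(e_i^2/(2\lambda))}{\sqrt{1-\lambda x_i}}\le\exp\Big(\frac{e_i^2}{2\lambda}+\lambda x_i\Big).
$$
The total precision over all arms and batches is at most $KT$. Iterating the inequality therefore yields
$$
\mathbb Ee^W\le\exp\Big(\sum_i\frac{\mu_i^2}{2\lambda}+\lambda KT\Big)=e^{O(\sqrt n)} .
$$
By Markov's inequality, arm 1 misses the runoff with probability at most $\exp(-(1-1/r)^4nE+O(\sqrt n))$. It loses the runoff with probability at most $re^{-n\phi(1)\Delta_2^2/2}\le re^{-nE}$. Together with (10), this proves the upper bound. ∎

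### Proof of Proposition 6

Let $f$ be the precision vector of an ordering. By subadditivity,
$$
\|f\|\le\int_0^\infty\gamma(\{f>u\})\,du .
$$
Each nonempty level set is a prefix $S_k$ with $\phi(\gamma(S_k))>u$. So $\gamma(S_k)$ is at most the length of $\{g\in(0,\gamma]:\phi(\max\{g,1\})>u\}$. Integrating over $u$ gives the upper bound.

For a $0/1$ matrix, take a packing $y$ of total mass $\gamma$. Repeatedly choose the action that covers the most uncovered $y$-mass, and let $B_g$ be the set of arms newly covered at step $g$. By (4), each step removes at least a fraction $1/\gamma$ of the uncovered mass. Thus
$$
\sum_{h\le g}y(B_h)\ge\gamma\big(1-(1-1/\gamma)^g\big)=\sum_{h\le g}(1-1/\gamma)^{h-1}.
$$
Order the arms as $B_1,\ldots,B_m$, followed by the rest. A prefix that ends in $B_g$ is covered by $g$ actions, so $f\ge\phi(g)$ on $B_g$. Weak duality and summation by parts give
$$
\|f\|\ge\sum_iy_if_i\ge\sum_{g=1}^m\phi(g)y(B_g)\ge\sum_{g=1}^m\phi(g)(1-1/\gamma)^{g-1}.
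$$
The last assertion follows from $(1-1/\gamma)^{g-1}\ge1-g/\gamma$, $m\le2\gamma$, and $\int_1^\gamma\phi\le\sum_{g<m}\phi(g)$. ∎

### Proof of Theorem 2

**(i)** Write $T^*=T^*(\Delta,\delta)$. The instances $P_i$ keep the promise $\Delta$, so Theorem 4 applies with budget $T^*$.

For schedule (3), we have $C\le\log\gamma+64g_0+1$. Also,
$$
\frac{(1+\theta)^3}{(1-\theta)(1-3\theta)}\le1+12\theta\quad\text{for }\theta\le1/10 .
$$
The assumption on $T$ therefore gives
$$
n_g\ge\frac{(1+\theta)^3\,T^*}{(1-3\theta)\,z_g}.
$$
For $g>g_0$, Theorem 4 yields
$$
\gamma\big(\pi(n_g/(1+\theta)^2)\big)\le(1-3\theta)g+2\le(1-2\theta)g .
$$
For $g\le g_0$, we have $n_g/4\ge16T^*$, and each $\pi_i$ is nonincreasing. Both conditions of Theorem 3 hold.

**(ii)** We bound $T^*$ for the gap vector of $\nu^k$. Put $g=\gamma(S_k)$, $r=\lceil\sqrt g\rceil$, and $D=D_k$. The promised gaps are at least $D$ on $S_k$ and at least $D/\varepsilon$ elsewhere. An informed player can proceed as follows, rounding all counts up.

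1. Observe every arm of $S_k$ a total of $n$ times, and keep the top $r$ (or all, if there are fewer).
2. Observe every other arm $2\varepsilon^2n$ times, and keep the top one.
3. Observe each kept arm $2n$ more times, and output the best of these fresh averages.

If the best arm is lost in step 1, its average is below the joint average of some $r$ other arms. This has probability at most $K^r\exp(-\frac{r}{r+1}\cdot\frac{nD^2}2)$. Steps 2 and 3 each lose it with probability at most $Ke^{-nD^2/2}$.

Since $2\varepsilon^2\gamma\le1$, the budget is at most $n(g+2r+3)+O(K)$. Hence
$$
\limsup_{\delta\to0}\frac{T^*}{\log(1/\delta)}\le\frac2{D^2}\Big(1+\frac1r\Big)(g+2r+3)\le\frac2{D^2\phi_0(g)},\qquad\phi_0(g)=\frac1{g+15\sqrt g}.
$$
An algorithm as in (ii) thus has exponent at least $\phi_0(g)D^2/(2R)$ on $\nu^k$, and its error on $\nu$ vanishes. By the claim in the proof of Theorem 5, $R\ge\rho(\phi_0)-1$.

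Finally, $1/g\le\phi_0(g)+15g^{-3/2}$. Subadditivity and the upper bound of Proposition 6 give, for every precision matrix,
$$
\rho(\phi_0)\ge\rho-45.\tag{12}
$$
On a graph, Proposition 6 also gives $\rho\ge\log\gamma-2$. Therefore $R\ge\log\gamma-48$. ∎

### Proof of Corollary 7

Let $\phi_p(g)=g^{-p}/C_p$, so that $E_{\phi_p}=1/(2C_pH(p))$. Put $\phi^*=\sup_{0<p\le2}\phi_p$. This function is regular, and $g\phi^*(g)\le1$ for $g\in[m]$, because $C_p\ge g\cdot g^{-p}$.

Since $E_{\phi^*}\ge E_{\phi_p}$ for all $p$, the infimum in question is at most $R(\phi^*)$. Conversely, apply (9) to each $\phi_p$ and take the supremum over $p$. The claim in the proof of Theorem 5 then shows that the infimum is at least $\rho(\phi^*)-1$. By Theorem 5 and Proposition 6, it suffices to prove
$$
\sum_{g=1}^m\phi^*(g)=\frac2e\log\log m+O(1).\tag{13}
$$

Put $L=\log m$, $x=\log g$, $p=1+s$, and $I(s)=\int_0^Le^{-su}\,du$. Then $I(s)\le C_p\le I(s)+1$ and $g\phi_p(g)=e^{-sx}/C_p$.

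For $s\ge0$, the inequality $v/(1-e^{-v})\le v+1$ gives
$$
\frac{e^{-sx}}{I(s)}\le\Big(s+\frac1L\Big)e^{-sx}\le\frac1{ex}+\frac1L .
$$
For $s\le0$, the same bound holds with $L-x$ in place of $x$. Hence
$$
g\phi^*(g)\le\min\Big\{1,\ \frac1{ex}+\frac1{e(L-x)}+\frac1L\Big\}.
$$
In the other direction, for $1<x<L-1$, the choices $s=1/x$ and $s=-1/(L-x)$ give
$$
g\phi^*(g)\ge\frac1{e\,(1+\min\{x,L-x\})}.
$$
Divide both bounds by $g$, sum over $g$, and compare with the integrals in $x$. This yields (13). ∎

### Proof of Corollary 8

In an optimal static allocation, every arm of $[i]$ has precision at least $2E^{\rm st}/\Delta_i^2$. Thus $E^{\rm st}\le\Delta_i^2/(2\gamma([i]))$ for all $i\ge2$. The upper bound follows from Theorem 5 with $\phi(g)=1/g$.

For the lower bound, consider $\nu^k$ and put $g=\gamma(S_k)$. The vector
$$
f=(1+g^{-1/2})\mathbf 1_{S_k}+(1+g^{1/2})\mathbf 1_{\{k\}}+2\varepsilon^2\mathbf 1_{[K]}
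$$
has cost at most $g+4\sqrt g$. It satisfies $1/f_k+1/f_i\le1$ for $i\in S_k\setminus\{k\}$, and $1/f_k+1/f_i\le\varepsilon^{-2}$ for $i\notin S_k$. Hence $E^{\rm st}(\nu^k)\ge\phi_0(g)D_k^2/2$. The claim in the proof of Theorem 5 and (12) give $R^{\rm st}\ge\rho-46$. The statement for graphs follows from Proposition 6.

For ranked lists, one action gives any $k$ arms total precision at most $\sum_{j\le k}j^{-s}\le k^{1-s}/(1-s)$. Therefore $\gamma(S_k)\ge(1-s)k^s$. For any ordering, the action that lists the arms in that order, taken with weight $1/(1-s)$, gives the $k$-th arm precision at least $1/\gamma(S_k)$. Thus $\rho\le1/(1-s)$. ∎
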